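\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\ox{\bar x}
\def\oy{\bar y}
\def\tto{\rightrightarrows}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\la{\langle}
\def\ra{\rangle}
\def\Nc{\widehat N^c}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Extremal Principle and Stability Criteria via $\varepsilon$-Regular Normal Cones beyond Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} The extremal principle for Fr\'echet normals is valid in Asplund spaces and in no others. We show that the $\ve$-regular normal cone of Mordukhovich, Wu and Yang, used over the whole range $0\le\ve<1$, works in a much larger class of Banach spaces, and we identify this class. The extremal principle, the nonconvex Bishop--Phelps theorem, and the neighborhood formula for the exact Lipschitzian bound hold for this cone in every equivalent norm if and only if all separable subspaces are slicely countably determined. For one given norm on a separable space, the exact bound formula holds if and only if the unit ball is slicely countably determined. Relative to arbitrary closed convex sets, we prove the formula in spaces with the Radon--Nikod\'ym property, in Asplund spaces, and for all locally uniformly rotund norms, with no restriction on the range space. Finally, the extremal principle with a single positive constant $\ve<1/2$ characterizes Asplund spaces, while for each $\ve\in(1/2,1)$ it holds after renorming in every separable space and in $L^\infty[0,1]$.

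\section{Introduction}\label{sec:intro}

This paper determines the Banach spaces in which {\it normals of Fr\'echet type} detect {\it extremality} of sets and {\it Lipschitzian stability} of multifunctions. For the classical $\ve$-normals with $\ve\downarrow0$ the answer has long been known. Mordukhovich and Shao \cite{MS} proved that the extremal principle holds exactly in Asplund spaces, and Fabian and Mordukhovich \cite{FM} obtained related characterizations through nonconvex versions of the Bishop--Phelps theorem; see also \cite{EL,M06}. This excludes $\ell_1$, $C[0,1]$, $L^1$, $L^\infty$, and spaces of measures, which are the usual parameter spaces in control, stochastic programming, and economics. There one turns to Clarke or approximate normals \cite{BK,Ioffe}, which no longer give a one-sided estimate of the set at the point in question.

In their study of the {\it Lipschitz-like property relative to a set}, which followed \cite{MLYY,MWY1}, Mordukhovich, Wu and Yang \cite{MWY} introduced the {\it $\ve$-regular normal cone}. For mappings between suitably renormed reflexive spaces, they characterized this property by the absence of certain horizontal $\ve$-regular normals to the graph, and they computed the exact Lipschitzian bound from the critical value of $\ve$ \cite[Theorem~3.4]{MWY}. As $\ve\downarrow0$, their cone generates the same limiting coderivatives as the classical $\ve$-normals \cite[Lemma~4.3]{MWY}. Their criterion, however, uses values of $\ve$ that are {\it not small}, and the known characterizations of Asplund spaces do not cover such values. We therefore ask where the theory based on this cone is valid.

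The answer is given by the {\it slicely countably determined} (SCD) spaces, introduced by Avil\'es, Kadets, Mart\'in, Mer\'i and Shepelska \cite{SCD} for the study of the Daugavet property and the numerical index. Our main result, Theorem~\ref{main}, states that the conic extremal principle, the density of points with nonzero conic normals, and the exact bound formula each hold {\it in all equivalent norms} of $X$ {\it if and only if every separable subspace of $X$ is SCD}. This class contains all spaces with the Radon--Nikod\'ym property (RNP) and all spaces without copies of $\ell_1$. Outside it the failure is total: in some equivalent norm, a proper closed cone has no nonzero $\ve$-regular normal at any point for any $\ve<1$. Two further results describe a fixed norm and a fixed $\ve$. A norm on a separable space admits the exact bound formula precisely when its {\it unit ball} is SCD (Theorem~\ref{isometric}). The Asplund restriction persists for each $\ve<1/2$ and disappears for each $\ve>1/2$ (Theorem~\ref{threshold}).

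Several ingredients are classical. Closed sets in any Banach space have local supporting cones with nonempty interior \cite{Ph74}. When the unit ball has enough slices of small diameter, these cones yield conic normals, and stability follows from the usual argument with Ekeland's principle \cite{Ioffe}. SCD spaces need have neither small slices nor Fr\'echet smooth norms. We use instead a convex function that is smooth only along countably many prescribed sets of directions, built by the averaging device of renorming theory \cite{DGZ}. Our separable reduction follows the general scheme of \cite{FM}. The converse statements use a Cantor-type construction in the spirit of Stegall \cite{Stegall} and an exhaustion argument; a similar exhaustion is used for Daugavet renormings in \cite{Selection}.

Section~\ref{sec:pre} collects the definitions. In Section~\ref{sec:nbhd} we prove the exact bound formula relative to convex sets, and in Section~\ref{sec:norm} we characterize the norms that admit it. Section~\ref{sec:ext} contains the main theorem, Section~\ref{sec:half} treats a fixed $\ve$, and Section~\ref{sec:conc} lists what remains open.

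\section{Conic Normals, Slices, and Preliminaries}\label{sec:pre}

All spaces are real Banach spaces, $X\ne\{0\}$, and subspaces are closed. We write $B_X$ for the closed unit ball and $J(x):=\{x^*\in X^*\mid\la x^*,x\ra=\|x\|^2=\|x^*\|^2\}$ for the duality mapping. The norm is {\it locally uniformly rotund} (LUR) if $h_j\to u$ whenever $\|u\|=1$, $h_j\in B_X$, and $\|h_j+u\|\to2$. A space is {\it Asplund} if its separable subspaces have separable duals. In a space with the RNP, every closed bounded convex set is the closed convex hull of its strongly exposed points. Both properties pass to subspaces; see \cite{Ph93}.

Following \cite{MWY}, the {\it $\ve$-regular normal cone} to $A\subset X$ at $x\in A$ is
\begin{equation}\label{cone}
\Nc_\ve(x;A):=\Big\{x^*\in X^*\;\Big|\;\limsup_{x'\to x,\;x'\in A\setminus\{x\}}\frac{\la x^*,x'-x\ra}{\|x'-x\|}\le\ve\|x^*\|\Big\},
\end{equation}
where the upper limit is $-\infty$ at isolated points. This cone depends on the norm, and it equals $X^*$ for $\ve\ge1$. A unit functional $x^*$ belongs to it for some $\ve<1$ exactly when, near $x$, the set $A$ misses a Bishop--Phelps cone $x+\{h\mid\la x^*,h\ra>\alpha\|h\|\}$ with $\alpha<1$. For a convex set $\Omega$, the contingent cone $T(x;\Omega)$ is the closed cone generated by $\Omega-x$, and so
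\begin{equation}\label{convex}
x^*\in\Nc_\ve(x;\Omega)\iff\la x^*,u\ra\le\ve\|x^*\|\;\mbox{ for all }\;u\in B_X\cap T(x;\Omega).
\end{equation}

\begin{definition}\label{def:lip}
Let $S\colon X\tto Y$, $\Omega\subset X$, and $(\ox,\oy)\in\gph S|_\Omega:=\{(x,y)\mid x\in\Omega,\;y\in S(x)\}$. The mapping $S$ is {\sc Lipschitz-like relative to} $\Omega$ around $(\ox,\oy)$ with constant $\kappa\ge0$ if, for some open neighborhoods $V$ of $\ox$ and $W$ of $\oy$,
$$
S(x)\cap W\subset S(x')+\kappa\|x'-x\|B_Y\;\mbox{ whenever }\;x,x'\in\Omega\cap V.
$$
The infimum of such $\kappa$, with $\inf\emptyset:=\infty$, is the {\sc exact Lipschitzian bound} $\lip_\Omega S(\ox,\oy)$. We omit $\Omega$ when $\Omega=X$.
\end{definition}

A point $\ox\in\Lambda_1\cap\Lambda_2$ is a {\it local extremal point} of the sets $\Lambda_1,\Lambda_2\subset X$ if there are a neighborhood $U$ of $\ox$ and vectors $a_j\to0$ with $(\Lambda_1+a_j)\cap\Lambda_2\cap U=\emptyset$ for all $j\in\N$.

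\begin{definition}\label{def:ep}
The {\sc conic extremal principle} holds in $(X,\|\cdot\|)$ if, for every local extremal point $\ox$ of two closed sets $\Lambda_1,\Lambda_2$ and every $\delta>0$, there are $\ve\in[0,1)$, points $x_i\in\Lambda_i\cap(\ox+\delta B_X)$, and a unit functional $x^*$ such that
\begin{equation}\label{ep}
x^*\in\Nc_\ve(x_1;\Lambda_1)\;\mbox{ and }\;-x^*\in\Nc_\ve(x_2;\Lambda_2).
\end{equation}
It holds {\sc with constant} $\ve$ if this one number serves for all $\Lambda_1,\Lambda_2,\ox$, and $\delta$.
\end{definition}

In these terms, the theorem of \cite{MS} (see \cite[Theorem~2.20]{M06}) says that $X$ is Asplund if and only if the conic extremal principle holds with every constant $\ve\in(0,1)$.

A {\it slice} of a bounded convex set $C$ is a nonempty set $\{u\in C\mid\la x^*,u\ra>\alpha\}$ with $\|x^*\|=1$. A countable family of nonempty subsets of $C$ is {\it determining} if each slice of $C$ contains one of its members; this agrees with the original definition by \cite[Proposition~2.2]{SCD}.

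\begin{definition}\label{def:scd}
A nonempty bounded convex set is {\sc SCD} if it has a determining family of slices. A separable space is {\sc SCD} if all its nonempty bounded convex subsets are. We call $X$ {\sc separably SCD} if all its separable subspaces are SCD.
\end{definition}

By \cite[Proposition~2.18]{SCD}, a bounded convex set with a determining family of relatively weakly open subsets is SCD. Separable spaces with the RNP, separable spaces not containing $\ell_1$, and sums such as $c_0(\ell_1)$ are SCD \cite[Examples~3.2 and Theorem~3.10]{SCD}.

To handle constraints, call a nonempty closed convex set $\Omega\subset X$ {\it tangentially determined} if there are nonempty sets $V_n\subset B_X$, $n\in\N$, with the following property: for each $x\in\Omega$ and each open half-space $\Pi$ meeting $B_X\cap T(x;\Omega)$, there are a slice $\Sigma$ of $B_X\cap T(x;\Omega)$ and an index $n$ such that
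\begin{equation}\label{td}
\Sigma\subset V_n\subset\Pi.
\end{equation}
A set is {\it generalized polyhedral} if it is the intersection of a closed affine subspace with finitely many (possibly no) closed half-spaces.

\begin{proposition}\label{examples}
A nonempty closed convex subset $\Omega$ of a separable space $X$ is tangentially determined in each of the following cases:

{\bf(a)} $X$ has the RNP or is Asplund.

{\bf(b)} $X$ is SCD and $\Omega$ is generalized polyhedral.

{\bf(c)} $B_X$ is SCD and $\Omega=X$.
\end{proposition}
\begin{proof}
Let $\Pi=\{h\mid\la\xi,h\ra>\beta\}$, $\|\xi\|=1$, contain a point $u$ of $C:=B_X\cap T(x;\Omega)$.

If $X$ has the RNP, let $\{V_n\}$ be a countable base of the norm topology of $B_X$. The half-space $\Pi$ contains a strongly exposed point $e$ of $C$. Choose $n$ with $e\in V_n\subset\Pi$, and then a slice of $C$ around $e$ small enough to lie in $V_n$.

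If $X$ is Asplund, let $\{V_n\}$ list the slices $\{h\in B_X\mid\la x^*,h\ra>\alpha\}$ with $\alpha$ rational and $x^*$ in a countable dense subset of the dual sphere. Take a rational $\alpha$ with $\beta<\alpha<\la\xi,u\ra$, and take $x^*$ close enough to $\xi$. The corresponding set satisfies $u\in V_n\subset\Pi$, and we put $\Sigma:=V_n\cap C$.

In cases (b) and (c), only finitely many sets $B_X\cap T(x;\Omega)$ occur, and all are SCD. Let $\{V_n\}$ be the union of determining families of slices for them.
\end{proof}

We use {\it Ekeland's principle} in the following form. If $\ph$ is continuous and bounded below on a complete metric space $(P,d)$, then for any $z_0\in P$ and any rate $\lambda>0$ there is $z_1\in P$ with
\begin{equation}\label{ekeland}
\lambda d(z_1,z_0)\le\ph(z_0)-\ph(z_1)\;\mbox{ and }\;\ph(z)\ge\ph(z_1)-\lambda d(z,z_1)\;\mbox{ for all }\;z\in P.
\end{equation}

\section{Neighborhood Characterizations of the Relative Lipschitz-like Property}\label{sec:nbhd}

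In this section $Y$ is an arbitrary Banach space and $\Omega\subset X$ is closed and convex. For $\kappa>0$, equip $X\times Y$ with the norm
$$
\|(x,y)\|_\kappa:=\max\{\|x\|,\|y\|/\kappa\},
$$
and let $\Nc_{\ve,\kappa}$ be the cone \eqref{cone} in this norm. The dual norm of $(x^*,0)$ is $\|x^*\|$. Given $G\subset\Omega\times Y$, consider two conditions at a point $z=(x,y)\in G$:
\begin{align}
&(x^*,0)\in\Nc_{\ve,\kappa}(z;G)\;\Longrightarrow\;x^*\in\Nc_\ve(x;\Omega)\;\mbox{ for all }\;\ve\in[0,1),\tag{$H_\kappa$}\\
&\Nc_{\ve,\kappa}(z;G)\cap\big[J\big(T(x;\Omega)\big)\times\{0\}\big]=\{(0,0)\}\;\mbox{ for all }\;\ve\in[0,1).\tag{$J_\kappa$}
\end{align}
The first says that $G$ has only those horizontal normals that the constraint forces on it. The second is a rescaled form of the condition in \cite{MWY}; see Remark~\ref{euclid}.

By \eqref{convex}, $(H_\kappa)$ implies $(J_\kappa)$. For $\Omega=X$ the two are equivalent. Indeed, if $\|x^*\|=1$ and $(x^*,0)\in\Nc_{\ve,\kappa}(z;G)$, the Bishop--Phelps theorem gives a unit $x_1^*\in J(X)$ with $\ve':=\ve+\|x_1^*-x^*\|<1$, and then $(x_1^*,0)\in\Nc_{\ve',\kappa}(z;G)$.

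We start with {\it necessity}, which holds in all spaces.

\begin{lemma}\label{necessity}
If $S$ is Lipschitz-like relative to $\Omega$ around $(\ox,\oy)$ with constant $\kappa>0$, then $(H_\kappa)$ holds at all points of $G:=\gph S|_\Omega$ near $(\ox,\oy)$.
\end{lemma}
\begin{proof}
Take $V,W$ from Definition~\ref{def:lip} and $(x,y)\in G\cap(V\times W)$. For each $x'\in\Omega\cap V$ there is $y'\in S(x')$ with $\|(x',y')-(x,y)\|_\kappa=\|x'-x\|$. Hence the upper limit in \eqref{cone} for $x^*$ and $\Omega$ does not exceed the one for $(x^*,0)$ and $G$.
\end{proof}

{\it Sufficiency} rests on the next lemma, which takes the place of a smooth renorming. It is valid in every Banach space.

\begin{lemma}\label{smoothing}
Let $V_n\subset B_X$, $n\in\N$, be nonempty, and let $\eta>0$. There is a continuous function $p\colon X\to\R$ with $\|\cdot\|-\eta\le p\le\|\cdot\|$ and the following property. For each $w\in X$ there is $\xi\in B_{X^*}$ such that $\la\xi,w\ra\ge\|w\|-\eta$ and
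\begin{equation}\label{smooth}
p(w-th)\le p(w)-t\inf_{v\in V_n}\la\xi,v\ra+\frac{2^{n+1}}{\eta}\,t^2\;\mbox{ for all }\;n\in\N,\;h\in V_n,\;t>0.
\end{equation}
\end{lemma}
\begin{proof}
The functions $q_n(\zeta):=1-\inf_{v\in V_n}\la\zeta,v\ra$ are convex and weak$^*$ lower semicontinuous on $B_{X^*}$, with values in $[0,2]$. Put
$$
\psi_w(\zeta):=\la\zeta,w\ra-\eta\sum_{n=1}^\infty2^{-n-2}q_n(\zeta)^2,\qquad p(w):=\max_{\zeta\in B_{X^*}}\psi_w(\zeta).
$$
The maximum is attained at some $\xi$ by weak$^*$ compactness. The series takes values in $[0,1]$, so $\|w\|-\eta\le p(w)\le\la\xi,w\ra\le\|w\|$. Clearly $p$ is $1$-Lipschitz.

Fix $n$ and $\zeta\in B_{X^*}$, and let $s:=q_n(\zeta)-q_n(\xi)$. All terms of the series are convex, and
$$
q_n\Big(\frac{\xi+\zeta}2\Big)^2\le\frac{q_n(\xi)^2+q_n(\zeta)^2}2-\frac{s^2}4.
$$
Hence $p(w)\ge\psi_w(\frac{\xi+\zeta}2)\ge\frac12p(w)+\frac12\psi_w(\zeta)+\eta2^{-n-4}s^2$, that is, $\psi_w(\zeta)\le p(w)-\eta2^{-n-3}s^2$. For $h\in V_n$ we have $-\la\zeta,h\ra\le q_n(\zeta)-1=s-\inf_{v\in V_n}\la\xi,v\ra$. Therefore
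$$
\psi_{w-th}(\zeta)\le p(w)-t\inf_{v\in V_n}\la\xi,v\ra+ts-\eta2^{-n-3}s^2.
$$
The last two terms add up to at most $2^{n+1}t^2/\eta$. Maximizing over $\zeta$ gives \eqref{smooth}.
\end{proof}

\begin{lemma}\label{descent}
Let $G\subset\Omega\times Y$ be closed, let $z_0=(x_0,y_0)\in G$ and $x'\in\Omega$, and let $O:=\{z\mid\|z-z_0\|_\kappa<R\}$ with $R>\|x'-x_0\|$. Assume one of the following:

{\bf(i)} $\Omega$ is tangentially determined, and $(H_\kappa)$ holds at all points of $G\cap O$.

{\bf(ii)} The norm of $X$ is LUR, and $(J_\kappa)$ holds at all points of $G\cap O$.\\[0.5ex]
Then $(x',y')\in G\cap O$ for some $y'\in Y$.
\end{lemma}
\begin{proof}
We may suppose that $r:=\|x'-x_0\|>0$. Choose $\theta\in(0,1/2)$ so small that $cr/(1-\theta)<R$, where $c:=(1+\theta^2)/(1-2\theta)$. It suffices to construct points $z_j=(x_j,y_j)\in G$ with
\begin{equation}\label{iterate}
\|x'-x_j\|\le\theta^jr\;\mbox{ and }\;\|z_{j+1}-z_j\|_\kappa\le c\theta^jr,\quad j=0,1,\ldots,
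\end{equation}
because their limit is then the required point.

Suppose that $z_0,\ldots,z_j$ are given, and let $\eta:=\theta^{j+2}r$. In case (i), take $p$ from Lemma~\ref{smoothing} for the sets $V_n$ in \eqref{td}. In case (ii), take $p:=\|\cdot\|$. Apply \eqref{ekeland} on $G$ to $\ph(x,y):=p(x'-x)$, with starting point $z_j$ and rate $1-2\theta$. Since $\ph\ge-\eta$ and $\ph(z_j)\le\theta^jr$, the resulting point $z_{j+1}$ satisfies the second inequality in \eqref{iterate}. Thus $z_{j+1}\in O$, and
\begin{equation}\label{stationary}
\ph(z)\ge\ph(z_{j+1})-(1-2\theta)\|z-z_{j+1}\|_\kappa\;\mbox{ for all }\;z\in G.
\end{equation}

It remains to show that $w:=x'-x_{j+1}$ has norm at most $\theta^{j+1}r$. Assume the contrary, and note that $u:=w/\|w\|$ lies in $C:=B_X\cap T(x_{j+1};\Omega)$. We claim that there are a unit functional $x^*$ and numbers $\alpha\in[0,1)$, $t_0>0$ such that
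\begin{gather}
(x^*,0)\notin\Nc_{\alpha,\kappa}(z_{j+1};G),\label{notnormal}\\
p(w-th)<p(w)-(1-2\theta)t\;\mbox{ whenever }\;h\in C,\;\la x^*,h\ra>\alpha,\;0<t<t_0.\label{decrease}
\end{gather}

In case (i), take $\xi$ from Lemma~\ref{smoothing}. Then $\la\xi,u\ra\ge1-\eta/\|w\|>1-\theta$. By \eqref{td}, there are a slice $\Sigma=\{h\in C\mid\la x^*,h\ra>\alpha\}$ and an index $n$ with $\Sigma\subset V_n\subset\{h\mid\la\xi,h\ra>1-\theta\}$. As $0\in C\setminus\Sigma$, we have $\alpha\ge0$. As $\Sigma\ne\emptyset$, we have $\alpha<1$ and, by \eqref{convex}, $x^*\notin\Nc_\alpha(x_{j+1};\Omega)$. So $(H_\kappa)$ gives \eqref{notnormal}, while \eqref{smooth} gives \eqref{decrease} with $t_0:=2^{-n-1}\theta\eta$.

In case (ii), take $x^*\in J(u)$. If $h\in B_X$ and $\la x^*,h\ra>\alpha$, then $\|h+u\|>1+\alpha$. By the LUR property we can choose $\alpha\in[0,1)$ so that this forces $\|h-u\|\le\theta$. Then $\|w-th\|\le\|w\|-t+\theta t$ for $0<t<t_0:=\|w\|$, which gives \eqref{decrease}. Condition $(J_\kappa)$ gives \eqref{notnormal}.

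By \eqref{notnormal}, there is $z=(x,y)\in G$ with $t:=\|z-z_{j+1}\|_\kappa\in(0,t_0)$ such that $h:=(x-x_{j+1})/t$ satisfies $\la x^*,h\ra>\alpha$. The convexity of $\Omega$ ensures that $h\in C$. Since $\ph(z)=p(w-th)$, inequality \eqref{decrease} contradicts \eqref{stationary}.
\end{proof}

The next lemma removes the separability assumption of Proposition~\ref{examples}.

\begin{lemma}\label{reduction}
Let $G\subset\Omega\times Y$ and $\kappa>0$. Every countable subset of $X\times Y$ lies in a product $X_0\times Y_0$ of separable subspaces with the following property. If $(H_\kappa)$ holds for $G$ and $\Omega$ at a point of $G_0:=G\cap(X_0\times Y_0)$, then it holds at that point for $G_0$ and $\Omega\cap X_0$, regarded as subsets of $X_0\times Y_0$ and $X_0$.
\end{lemma}
\begin{proof}
For distinct $z=(x,y)$ and $z'=(x',y')$, put $h(z,z'):=(x'-x)/\|z'-z\|_\kappa$. Call a finite, possibly empty, set $F\subset G$ an {\it $m$-witness} for $(z,u)\in X\times Y\times X$ if $0<\|z'-z\|_\kappa<1/m$ for all $z'\in F$ and
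$$
\dist\big(u,\co(\{0\}\cup\{h(z,z')\mid z'\in F\})\big)<1/m.
$$
For fixed $F$ and $m$, this is an open condition on $(z,u)$.

Condition $(H_\kappa)$ holds at $z\in G$ if and only if $(z,u)$ has an $m$-witness for all $m\in\N$ and $u\in B_X\cap T(x;\Omega)$. Indeed, if the witnesses exist and $(x^*,0)\in\Nc_{\ve,\kappa}(z;G)$, then letting $m\to\infty$ gives $\la x^*,u\ra\le\ve\|x^*\|$, and \eqref{convex} applies. If some $(z,u)$ has no $m$-witness, then $u$ is at positive distance from the convex hull $Q$ of the origin and all $h(z,z')$ with $z'\in G$, $0<\|z'-z\|_\kappa<1/m$. Separation yields a unit $x^*$ with $0\le\ve:=\sup_{h\in Q}\la x^*,h\ra<\la x^*,u\ra\le1$. These $x^*$ and $\ve$ violate $(H_\kappa)$.

Now construct increasing sequences of countable $\mathbb Q$-linear sets $D_i\subset X$ and $E_i\subset Y$, with $D_1\times E_1$ containing the given set. At step $i$, consider each $m\in\N$ and each ball of rational radius centered in $D_i\times E_i\times D_i$. If some $F$ is an $m$-witness for all points of this ball, include one such $F$ in $D_{i+1}\times E_{i+1}$. Let $X_0$ and $Y_0$ be the closures of $\bigcup_iD_i$ and $\bigcup_iE_i$.

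Suppose that $(H_\kappa)$ holds for $G$ at $z\in G_0$, and let $u\in B_{X_0}\cap T(x;\Omega\cap X_0)\subset T(x;\Omega)$. An $m$-witness for $(z,u)$ serves for a neighborhood of $(z,u)$, and hence for one of the above balls containing $(z,u)$. So $(z,u)$ has an $m$-witness in $G_0$. The equivalence just proved, applied in $X_0\times Y_0$, finishes the proof.
\end{proof}

Together, these lemmas give the {\it exact bound formula}.

\begin{theorem}\label{formula}
Let $S\colon X\tto Y$ act between Banach spaces, let $\Omega\subset X$ be closed and convex, and let $G:=\gph S|_\Omega$ be locally closed around $(\ox,\oy)\in G$. Assume one of the following:

{\bf(a)} $X$ has the RNP or is Asplund.

{\bf(b)} $X$ is separably SCD and $\Omega$ is generalized polyhedral.

{\bf(c)} $X$ is separable, $B_X$ is SCD, and $\Omega=X$.

{\bf(d)} The norm of $X$ is LUR.\\[0.5ex]
Then
\begin{equation}\label{bound}
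\lip_\Omega S(\ox,\oy)=\inf\big\{\kappa>0\;\big|\;(H_\kappa)\mbox{ holds at all points of }G\mbox{ near }(\ox,\oy)\big\}.
\end{equation}
In particular, $S$ is Lipschitz-like relative to $\Omega$ around $(\ox,\oy)$ if and only if the set on the right is nonempty. In case {\rm(d)}, and also when $\Omega=X$, one may replace $(H_\kappa)$ by $(J_\kappa)$.
\end{theorem}
\begin{proof}
Lemma~\ref{necessity} gives ``$\ge$'' for both conditions. For the converse, write $\bar z:=(\ox,\oy)$. Suppose that $(H_\kappa)$, or merely $(J_\kappa)$ in case (d), holds at all $z\in G$ with $\|z-\bar z\|_\kappa<\delta$. Decrease $\delta$ so that $G':=\{z\in G\mid\|z-\bar z\|_\kappa\le\delta\}$ is closed, and fix $\lambda\in(1,2)$.

Take $z_0=(x_0,y_0)\in G$ and $x'\in\Omega\setminus\{x_0\}$ with $\|z_0-\bar z\|_\kappa<\delta/5$ and $\|x'-\ox\|<\delta/5$. Then $R:=\lambda\|x'-x_0\|<4\delta/5$, so the assumed condition holds for $G'$ throughout the open ball of radius $R$ around $z_0$. In cases (c) and (d), Lemma~\ref{descent} applies to $G'$ directly. In cases (a) and (b), first pass to separable subspaces from Lemma~\ref{reduction} whose product contains $z_0$ and $(x',0)$. The pair $X_0$, $\Omega\cap X_0$ inherits (a) or (b), so Lemma~\ref{descent} applies there by Proposition~\ref{examples}.

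In each case we obtain $y'\in S(x')$ with $\|y'-y_0\|<\lambda\kappa\|x'-x_0\|$. Hence $\lip_\Omega S(\ox,\oy)\le\lambda\kappa$, and we let $\lambda\downarrow1$.
\end{proof}

Every separable space has an equivalent LUR norm \cite{DGZ}. Thus, if renorming is allowed as it is in \cite{MWY}, case (d) covers all closed convex constraints in all separable spaces. Cases (a) and (b) need no change of norm.

\begin{remark}\label{euclid}
{\rm Condition (3.1) of \cite{MWY} is the equality in $(J_\kappa)$ for the Euclidean product norm, required for $\ve<(1+\kappa^2)^{-1/2}$. Imposing it on all the mappings $tS$, $t>0$, for $\ve<\beta_t:=(1+t^2\kappa^2)^{-1/2}$ is equivalent to $(J_\kappa)$ at the corresponding point. One direction follows from $\beta_t(\|a\|^2+t^2\|b\|^2)^{1/2}\le\|(a,b)\|_\kappa$. For the other, let $\|x^*\|=1$, and suppose that $\la x^*,a_j\ra/(\|a_j\|^2+t^2\|b_j\|^2)^{1/2}$ has lower limit at least $\beta_t$ along increments $(a_j,b_j)\to0$ of the graph. Then $\limsup\|b_j\|/\|a_j\|\le\kappa$, and so $\liminf\la x^*,a_j\ra/\|(a_j,b_j)\|_\kappa\ge\beta_t$. Finally, $\beta_t\to1$ as $t\downarrow0$. Remark~\ref{rescaling} shows that the rescaling cannot be dropped in any non-Asplund space.}
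\end{remark}

\section{Norms Admitting the Exact Bound Formula}\label{sec:norm}

We now turn to the converse statements. From here on, subsets of dual spaces carry the relative weak$^*$ topology. The first lemma is an exhaustion principle.

\begin{lemma}\label{kernel}
Let $Z$ be separable, and let $\mathcal Q$ be a nonempty family of subsets of $B_{Z^*}$, each containing the origin, such that no countable subfamily covers $B_{Z^*}$. Then there are a nonempty compact set $K\subset B_{Z^*}$ and a vector $e\in Z$ such that
\begin{equation}\label{e}
1\le\la\xi,e\ra\le2\;\mbox{ for all }\;\xi\in K,
\end{equation}
and no nonempty open subset of $K$ is contained in a member of $\mathcal Q$.
\end{lemma}
\begin{proof}
Call a set small if countably many members of $\mathcal Q$ cover it. As $e$ runs through a countable dense subset of $Z$, the sets $P_e:=\{\xi\in B_{Z^*}\mid1\le\la\xi,e\ra\le2\}$ cover $B_{Z^*}\setminus\{0\}$. So some $P_e$ is not small. This set is compact and metrizable, and by the Lindel\"of property the union $O$ of its small open subsets is small. Thus $K:=P_e\setminus O$ is nonempty and compact. If $U$ is open in $P_e$ and $U\cap K$ lies in a member of $\mathcal Q$, then $U$ is small, and so $U\cap K=\emptyset$.
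\end{proof}

\begin{lemma}\label{nonscd}
Let $C$ be a nonempty bounded convex subset of a separable space $Z$, and suppose that $C$ is not SCD. Then there are $v\in C$, $\gamma>0$, $e\in Z$, and a nonempty compact set $K\subset B_{Z^*}$ satisfying \eqref{e} such that
\begin{equation}\label{low}
\inf\big\{\la\xi,c-v\ra\;\big|\;\xi\in U,\;c\in W\big\}<-\gamma
\end{equation}
for every nonempty open $U\subset K$ and every nonempty relatively weakly open $W\subset C$.
\end{lemma}
\begin{proof}
Let $D$ be a countable dense subset of $C$. For $v\in D$ and rational $\gamma>0$, let $\mathcal Q_{v,\gamma}$ consist of the sets
$$
Q(W):=\big\{\xi\in B_{Z^*}\;\big|\;\la\xi,c-v\ra\ge-\gamma\mbox{ for all }c\in W\big\},
$$
where $W$ ranges over the nonempty relatively weakly open subsets of $C$. Suppose that each $\mathcal Q_{v,\gamma}$ has a countable subfamily covering $B_{Z^*}$, and collect the countably many sets $W$ involved. Given a slice $\{c\in C\mid\la\xi,c\ra>\alpha\}$, choose $v\in D$ in it and a rational $\gamma\in(0,\la\xi,v\ra-\alpha)$. Then $\xi\in Q(W)\in\mathcal Q_{v,\gamma}$ for one of the collected sets $W$, and this $W$ lies in the slice. The collected family is therefore determining, and $C$ is SCD, a contradiction. Hence Lemma~\ref{kernel} applies to some $\mathcal Q_{v,\gamma}$, which gives \eqref{low}.
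\end{proof}

It follows that assumption (c) of Theorem~\ref{formula} is {\it exact}.

\begin{theorem}\label{isometric}
For a separable Banach space $X$ with a given norm, the following are equivalent:

{\bf(i)} $B_X$ is SCD.

{\bf(ii)} Formula \eqref{bound} with $\Omega=X$ holds for every Banach space $Y$, every closed-graph mapping $S\colon X\tto Y$, and every point of its graph.

{\bf(iii)} The same is true for $Y=\R$.
\end{theorem}
\begin{proof}
In view of Theorem~\ref{formula}, only (iii)$\Longrightarrow$(i) needs proof. Suppose that $B_X$ is not SCD, and take $v,\gamma,K$ from Lemma~\ref{nonscd} with $C=B_X$. Let $\ell:=\sup_{\xi\in K}\|\xi\|>0$, choose $\kappa\in(0,\ell)$ with $\kappa>\ell-\gamma$, and define
$$
g(x):=\min_{\xi\in K}\la\xi,x\ra,\qquad S(x):=[g(x),\infty).
$$
If $S$ is Lipschitz-like around $(0,0)$ with constant $\kappa'$, then $g(x)\ge-\kappa'\|x\|$ for all small $x$, and so $\kappa'\ge\ell$. Thus $\lip S(0,0)\ge\ell>\kappa$.

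On the other hand, $(H_\kappa)$ holds at each $(x,y)\in\gph S$. Fix a unit $x^*$ and $t>0$, and apply \eqref{low} to
$$
U:=\big\{\xi\in K\;\big|\;\la\xi,x\ra<g(x)+t(\kappa-\ell+\gamma)\big\},\qquad W:=\big\{c\in B_X\;\big|\;\la x^*,c\ra>1-t\big\}.
$$
We get $\xi\in U$ and $c\in W$ with $\la\xi,c\ra<\la\xi,v\ra-\gamma\le\ell-\gamma$. Therefore $g(x+tc)\le\la\xi,x+tc\ra<y+t\kappa$. The point $(x+tc,y+t\kappa)$ lies in $\gph S$ at $\|\cdot\|_\kappa$-distance $t$ from $(x,y)$, and the quotient for $(x^*,0)$ at this point exceeds $1-t$. Letting $t\downarrow0$ shows that $(x^*,0)\notin\Nc_{\ve,\kappa}((x,y);\gph S)$ for all $\ve<1$. Hence \eqref{bound} fails at $(0,0)$.
\end{proof}

\section{Conic Extremal Principle and Characterizations of SCD Spaces}\label{sec:ext}

The mapping just constructed only gives the wrong constant in \eqref{bound}. For the main theorem we need more: a norm and a closed set with {\it no conic normals at all}. We first record how extremality reduces to stability, and how sets without normals arise.

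\begin{lemma}\label{transfer}
Let $\ox$ be a local extremal point of closed sets $\Lambda_1,\Lambda_2\subset X$. Then $S(a):=(\Lambda_1+a)\cap\Lambda_2$ has closed graph and is not Lipschitz-like around $(0,\ox)$. If $(-x^*,0)\in\Nc_{\ve,1}((a,x_2);\gph S)$, then \eqref{ep} holds with $x_1:=x_2-a$.
\end{lemma}
\begin{proof}
Closedness is clear. The Lipschitz-like property would give $\dist(\ox,S(a_j))\to0$ whenever $a_j\to0$, contrary to extremality. For $x_1+h\in\Lambda_1$ the graph contains $(a-h,x_2)$, and for $x_2+h\in\Lambda_2$ it contains $(a+h,x_2+h)$. Both points are at distance $\|h\|$ from $(a,x_2)$, which yields the two inclusions in \eqref{ep}.
\end{proof}

\begin{lemma}\label{badcone}
Let $M\subset X^*$ be nonempty and compact, let $e\in X$ satisfy $\la\xi,e\ra\ge1$ for all $\xi\in M$, and let $\beta\in(0,1]$. Assume that for every unit $x^*$, every nonempty open $U'\subset M$, and every $\eta>0$ there are $\xi\in U'$ and $h\in B_X$ with
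\begin{equation}\label{rough}
\la\xi,h\ra<\eta\;\mbox{ and }\;\la x^*,h\ra>\beta-\eta.
\end{equation}
Then $A:=\{x\in X\mid\min_{\xi\in M}\la\xi,x\ra\le0\}$ is a closed cone different from $X$, and $\Nc_\ve(x;A)=\{0\}$ for all $x\in A$ and $\ve\in[0,\beta)$.
\end{lemma}
\begin{proof}
Clearly $A$ is a closed cone and $e\notin A$. Fix $x\in A$, a unit $x^*$, and $t,\eta>0$. Take $\xi$ and $h$ from \eqref{rough} for the nonempty open set $U':=\{\xi\in M\mid\la\xi,x\ra<t\eta\}$, and let $h':=h-2\eta e$. Then $\la\xi,x+th'\ra<0$, so $x+th'\in A$. For small $\eta$ we have $0<\|h'\|\le1+2\eta\|e\|$ and
$$
\frac{\la x^*,h'\ra}{\|h'\|}\ge\frac{\beta-\eta-2\eta\|e\|}{1+2\eta\|e\|}.
$$
Letting $t\downarrow0$ and then $\eta\downarrow0$, we see that the upper limit in \eqref{cone} is at least $\beta$.
\end{proof}

We pass from a subspace to the whole space by the standard device of irreducible maps.

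\begin{lemma}\label{lifting}
Let $Z$ be a subspace of $X$, and let $L\subset B_{Z^*}$ be nonempty and compact. There is a compact set $M\subset B_{X^*}$ with $\{\xi|_Z\mid\xi\in M\}=L$ such that each nonempty open $U'\subset M$ contains the set $\{\xi\in M\mid\xi|_Z\in U\}$ for some nonempty open $U\subset L$.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, some compact subset of $B_{X^*}$ restricts onto $L$. By compactness and Zorn's lemma, there is a minimal such set $M$. Given $U'$, the set $U:=L\setminus\{\xi|_Z\mid\xi\in M\setminus U'\}$ is open, and it is nonempty by minimality.
\end{proof}

The key step is to {\it localize} Lemma~\ref{nonscd}. Regard vectors as functions on $K$. After shrinking $K$, one can push such a function down somewhere in a prescribed open set while hardly changing it outside that set.

\begin{lemma}\label{localization}
Let $Z$ be separable and not SCD. Then there are a bounded convex set $C\subset Z$ with $0\in C$, a nonempty compact set $L\subset B_{Z^*}$, and $e\in Z$ with $1\le\la\xi,e\ra\le2$ on $L$, such that
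\begin{equation}\label{local}
d\in\overline{\co}\,\Big\{c\in C\;\Big|\;\inf_{\xi\in U}\la\xi,c\ra<-3,\;\;|\la\xi,c-d\ra|\le\mu\mbox{ for all }\xi\in L\setminus U\Big\}
\end{equation}
for every $d\in C$, every nonempty open $U\subset L$, and every $\mu>0$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{nonscd} to a bounded convex non-SCD set $C$, and replace $C$ by $3\gamma^{-1}(C-v)$. Now $0\in C$, and \eqref{low} holds with $v=0$ and $\gamma=3$. Let $\rho$ metrize $K$, and let $D$ be a countable dense subset of $C$.

We construct finite sets $F_1\subset F_2\subset\ldots\subset K$ and radii $r_n>0$, starting with any singleton $F_1$ and $r_1:=1$. Step $n$ treats one triple $(d,\zeta,m)\in D\times F_n\times\N$. Each step creates only countably many new triples, so we can arrange that every triple in $D\times\bigcup_nF_n\times\N$ is eventually treated.

At step $n$, put $r:=\frac12\min\{r_n,1/m\}$. Let $P$ be the set of all $c\in C$ such that $|\la\xi,c-d\ra|<1/m$ for every $\xi\in F_n$, and $\la\xi,c\ra<-3$ for some $\xi\in K$ with $\rho(\xi,\zeta)<r$. The first requirement defines a weak neighborhood of $d$ in $C$, so \eqref{low} shows that $P$ meets every weak neighborhood of $d$. Hence $d\in\overline{\co}\,P$, and there are $c_1,\ldots,c_q\in P$ and $\xi_1,\ldots,\xi_q\in K$ with
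\begin{equation}\label{step1}
\dist\big(d,\co\{c_1,\ldots,c_q\}\big)<1/m,\quad\rho(\xi_i,\zeta)<r,\quad\la\xi_i,c_i\ra<-3.
\end{equation}
Let $F_{n+1}:=F_n\cup\{\xi_1,\ldots,\xi_q\}$. Choose $r_{n+1}\in(0,r]$ so that $|\la\xi,c_i-d\ra|<1/m$ for all $i$ and all $\xi\in K$ with $\rho(\xi,F_n)\le r_{n+1}$.

Put $K_n:=\{\xi\in K\mid\rho(\xi,F_n)\le r_n\}$. Each $\xi\in K_{n+1}$ satisfies $\rho(\xi,F_n)\le r_{n+1}$ or $\rho(\xi,\zeta)<2r$. In particular $K_{n+1}\subset K_n$, so the closure $L$ of $\bigcup_nF_n$ lies in every $K_n$. The same alternative shows that the vectors chosen at step $n$ satisfy
\begin{equation}\label{step2}
|\la\xi,c_i-d\ra|<1/m\;\mbox{ for all }\;\xi\in L\;\mbox{ with }\;\rho(\xi,\zeta)\ge1/m.
\end{equation}

Now let $d'\in C$, a nonempty open $U\subset L$, and $\mu>0$ be given. Pick $\zeta\in U\cap\bigcup_nF_n$. Take any $m\ge2/\mu$ so large that $\{\xi\in L\mid\rho(\xi,\zeta)<1/m\}\subset U$, and then $d\in D$ with $\|d-d'\|<1/m$. By \eqref{step1} and \eqref{step2}, the vectors $c_i$ chosen for $(d,\zeta,m)$ belong to the set in braces in \eqref{local} written for $d'$. Their convex hull is within $2/m$ of $d'$. Letting $m\to\infty$ proves \eqref{local}.
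\end{proof}

We can now prove the {\it main result}. Call $x\in A$ a {\it conic support point} of $A$ if $\Nc_\ve(x;A)\ne\{0\}$ for some $\ve\in[0,1)$.

\begin{theorem}\label{main}
For a Banach space $X$, the following are equivalent:

{\bf(i)} Every separable subspace of $X$ is SCD.

{\bf(ii)} In every equivalent norm on $X$, formula \eqref{bound} holds for all Banach spaces $Y$, all generalized polyhedral sets $\Omega$, and all $S\colon X\tto Y$ with $\gph S|_\Omega$ locally closed around $(\ox,\oy)\in\gph S|_\Omega$.

{\bf(iii)} In every equivalent norm on $X$, the conic extremal principle holds.

{\bf(iv)} In every equivalent norm on $X$, the conic support points of each closed set are dense in its boundary.

{\bf(v)} In every equivalent norm on $X$, each nonempty closed set $A\ne X$ has a conic support point.
\end{theorem}
\begin{proof}
Implication (i)$\Longrightarrow$(ii) is Theorem~\ref{formula}(b), since (i) does not depend on the norm.

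To get (ii)$\Longrightarrow$(iii), apply \eqref{bound} with $\Omega=X$ to the mapping of Lemma~\ref{transfer}. Its exact bound is infinite, so $(H_1)$ fails at points $(a,x_2)$ of the graph arbitrarily close to $(0,\ox)$. At such a point $(-x^*,0)\in\Nc_{\ve,1}((a,x_2);\gph S)$ for some unit $x^*$ and some $\ve<1$, which yields \eqref{ep}.

A boundary point $\ox$ of a closed set $A$ is a local extremal point of $A$ and $\{\ox\}$. This gives (iii)$\Longrightarrow$(iv), and (iv)$\Longrightarrow$(v) is clear.

It remains to show that (v) fails if $X$ has a separable subspace $Z$ that is not SCD. Take $C,L,e$ from Lemma~\ref{localization}, and then $M$ from Lemma~\ref{lifting}. Define
$$
g(x):=\min_{\xi\in M}\la\xi,x\ra,\qquad E:=\big\{b+c\;\big|\;b\in e+\tfrac12B_X,\;c\in C,\;g(b+c)>0\big\}.
$$
For $b\in e+\frac12B_X$ and $\xi\in M$ we have $\frac12\le\la\xi,b\ra\le\frac52$. Since $0\in C$, the bounded set $E$ contains $e+\frac12B_X$. Therefore $B:=\overline{\co}\,(E\cup-E)$ contains $\frac12B_X$ and is the unit ball of an equivalent norm. We verify the assumption of Lemma~\ref{badcone} for this norm with $\beta=1$; the cone $A$ of that lemma then violates (v).

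Let $x^*$ have new dual norm one, let $U'\subset M$ be nonempty and open, and let $\eta>0$. The half-space $\Pi:=\{h\mid\la x^*,h\ra>1-\eta\}$ meets $E\cup-E$. If it contains some $h\in-E$, then $\la\xi,h\ra<0$ for all $\xi\in M$, and \eqref{rough} holds.

Otherwise $\Pi$ contains a point $b+d\in E$ with $b\in e+\frac12B_X$ and $d\in C$. Let $\mu:=\frac12\min\{\eta,g(b+d)\}>0$, and let $U\subset L$ correspond to $U'$ as in Lemma~\ref{lifting}. The open half-space $\Pi-b$ contains $d$, so by \eqref{local} it contains some $c\in C$ with
$$
\inf_{\xi\in U}\la\xi,c\ra<-3\;\mbox{ and }\;|\la\xi,c-d\ra|\le\mu\;\mbox{ for all }\;\xi\in L\setminus U.
$$
Since $M$ restricts onto $L$, we have $g(b+c)<\frac52-3<0$, whereas $g(b+d)\ge2\mu$. Hence some $h$ on the segment $[b+d,b+c]$ satisfies $g(h)=\mu/2$. By the convexity of $C$ and $\Pi$, this point lies in $E\cap\Pi\subset B\cap\Pi$.

Choose $\xi\in M$ with $\la\xi,h\ra=\mu/2<\eta$. If $\xi|_Z\notin U$, then $\la\xi,h\ra\ge\la\xi,b+d\ra-\mu\ge\mu$, which is impossible. So $\xi|_Z\in U$, and thus $\xi\in U'$. This proves \eqref{rough} and the theorem.
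\end{proof}

For some classical spaces the usual norm already violates (v).

\begin{example}\label{daugavet}
{\rm Let $X$ have the Daugavet property, as $C[0,1]$, $L^1[0,1]$, and $L^\infty[0,1]$ do, and let $A:=\{x\mid\|x\|\ge1\}$. By \cite[Lemma~2.2]{KSSW}, for any unit $x$, unit $x^*$, and $t\in(0,1)$ there is $h\in B_X$ with $\la x^*,h\ra>1-t$ and $\|x+h\|>2-t$. Then $\|x+th\|\ge\|x+h\|-(1-t)>1$. Hence $A$ has no conic support points.}
\end{example}

This example does not account for the whole implication (v)$\Longrightarrow$(i). L\~oo and Perreau \cite{LP} found a non-SCD space with an unconditional basis, and such a space has no equivalent norm with the Daugavet property \cite{KSSW}.

\section{Extremal Principle with a Fixed Constant}\label{sec:half}

In Theorem~\ref{main} the number $\ve<1$ may depend on the sets and on the point. We now fix it and show that the Asplund restriction ends exactly at $\ve=1/2$.

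\begin{lemma}\label{below}
If $X$ is not Asplund and $0\le\ve<1/2$, then there is a nonempty closed cone $A\ne X$ with $\Nc_\ve(x;A)=\{0\}$ for all $x\in A$.
\end{lemma}
\begin{proof}
Take a separable subspace $Z$ with nonseparable dual, and $\sigma\in(0,1)$ with $\beta:=\sigma/(1+\sigma)>\ve$. By Riesz's lemma, countably many sets
$$
Q(z^*):=\big\{\xi\in B_{Z^*}\;\big|\;\dist(\xi,\R z^*)\le\sigma\big\},\quad z^*\in Z^*,
$$
cannot cover $B_{Z^*}$. Take $K$ and $e$ from Lemma~\ref{kernel} for this family, and $M$ from Lemma~\ref{lifting} for $L=K$. We check the assumption of Lemma~\ref{badcone}.

Given $x^*$, $U'$, and $\eta$, let $U\subset K$ correspond to $U'$. Since $U\not\subset Q(x^*|_Z)$, there is $\xi\in U'$ with $\dist(\xi|_Z,\R x^*|_Z)>\sigma$. This distance is the norm of $\xi$ on $Z\cap\ker x^*$, so some $w\in B_Z$ satisfies $\la x^*,w\ra=0$ and $\la\xi,w\ra>\sigma$. Pick $u\in B_X$ with $\la x^*,u\ra>1-\eta$, and let $h:=(\sigma u-w)/(1+\sigma)\in B_X$. Then $\la\xi,h\ra<0$ and $\la x^*,h\ra>\beta-\eta$, as required.
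\end{proof}

Above $1/2$ we use norms with Schachermayer's property $\alpha$ \cite{Schachermayer}. This means that, for some $\nu\in[0,1)$ and some family $(e_i,e_i^*)_{i\in I}$ in $X\times X^*$,
\begin{equation}\label{alpha}
B_X=\overline{\co}\,\{\pm e_i\mid i\in I\},\quad\la e_i^*,e_i\ra=1,\quad|\la e_i^*,e_j\ra|\le\nu\;\mbox{ for }\;i\ne j.
\end{equation}
Note that then $\|e_i^*\|=1$. The usual norm of $\ell_1$ satisfies \eqref{alpha} with $\nu=0$.

\begin{lemma}\label{above}
Assume \eqref{alpha}, and let $(1+\nu)/2<\ve<1$ and $\kappa>0$. Let the graph of $S\colon X\tto Y$ be locally closed around its point $(\ox,\oy)$. If $(\pm e_i^*,0)\notin\Nc_{\ve,\kappa}(z;\gph S)$ for all $i\in I$ and all $z\in\gph S$ near $(\ox,\oy)$, then $S$ is Lipschitz-like around $(\ox,\oy)$.
\end{lemma}
\begin{proof}
Choose $\tau>1$ with $\mu:=2\ve-(1+\nu)\tau>0$; then $\nu\tau<\ve$. The operator $\pi a:=\sum_ia_ie_i$ maps the unit ball of $\ell_1(I)$ onto a dense subset of $B_X$. By successive approximation, each $x\in X$ equals $\pi a$ for some $a$ with $\|a\|\le\tau\|x\|$.

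Let $G$ be the intersection of $\gph S$ with a closed ball around $(\ox,\oy)$, so small that $G$ is closed and the assumption holds on it. Take $(x_0,y_0)\in G$ and $x'\in X$, and consider the complete metric space
$$
P:=\big\{(a,y)\in\ell_1(I)\times Y\;\big|\;(x'-\pi a,y)\in G\big\}
$$
with the metric of the norm $\max\{\|a\|,\|y\|/\kappa\}$. It contains a point $(a_0,y_0)$ with $\pi a_0=x'-x_0$ and $\|a_0\|\le\tau\|x'-x_0\|$. Starting there, apply \eqref{ekeland} to $\ph(a,y):=\|a\|$ with rate $\mu/\tau$. The resulting point $(a,y)$ is within $R:=\tau^2\mu^{-1}\|x'-x_0\|$ of $(a_0,y_0)$, and so $z=(x,y):=(x'-\pi a,y)$ is within $R$ of $(x_0,y_0)$. Thus $z$ lies in the interior of the chosen ball whenever $(x_0,y_0)$ and $x'$ are close enough to $(\ox,\oy)$ and $\ox$. It suffices to prove that $a=0$, for then $y\in S(x')$ and $\|y-y_0\|\le\kappa R$.

Suppose that $a_i\ne0$, and let $s$ be its sign. By assumption, for arbitrarily small $t>0$ there are points $(x+th,y')\in G$ at distance $t$ from $z$ with $\la se_i^*,h\ra>\ve$. Take one with $t\tau\le|a_i|$. As $\|h\|\le1$, we can write $h=\pi b$ with $\|b\|\le\tau$. Then $\ve<sb_i+\nu(\tau-|b_i|)$, which forces $sb_i>0$ and $(1-\nu)|b_i|>\ve-\nu\tau$. Consequently $2|b_i|-\tau>\mu/(1-\nu)\ge\mu$, and
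$$
\|a-tb\|\le\|a\|-t|b_i|+t(\tau-|b_i|)<\|a\|-\mu t.
$$
But $(a-tb,y')\in P$ is within $\tau t$ of $(a,y)$, which contradicts \eqref{ekeland}.
\end{proof}

\begin{theorem}\label{threshold}
The following assertions hold:

{\bf(i)} Let $0<\ve<1/2$. The conic extremal principle holds with constant $\ve$ in a Banach space $X$ if and only if $X$ is Asplund.

{\bf(ii)} Let $1/2<\ve<1$, and let $X$ be infinite-dimensional with a bounded biorthogonal system whose cardinality is the density character of $X$. Then $X$ has an equivalent norm in which the conic extremal principle holds with constant $\ve$. In this norm, a closed-graph mapping $S\colon X\tto Y$ is Lipschitz-like around $(\ox,\oy)\in\gph S$ if and only if, for some $\kappa>0$,
$$
\Nc_{\ve,\kappa}(z;\gph S)\cap[X^*\times\{0\}]=\{(0,0)\}\;\mbox{ for all }\;z\in\gph S\;\mbox{ near }\;(\ox,\oy).
$$
For $X=\ell_1$ one can take the usual norm.
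\end{theorem}
\begin{proof}
In (i), sufficiency is the theorem of \cite{MS}. Necessity follows by applying the principle to the cone $A$ of Lemma~\ref{below} and a singleton in its boundary.

For (ii), by Lemmas~\ref{necessity}, \ref{transfer}, and \ref{above} it suffices to find an equivalent norm satisfying \eqref{alpha} with $\nu<2\ve-1$. Such renormings go back to \cite{Schachermayer,GT}; we include a short construction. Normalize the system so that its vectors have norm at most $1$ and its functionals have norm at most $c$. For an integer $N>1+c$, index it as $(b_{\gamma,j},b_{\gamma,j}^*)$ with $(\gamma,j)\in I:=\Gamma\times\{1,\ldots,N\}$, and let $\{a_\gamma\mid\gamma\in\Gamma\}$ be dense in $B_X$. Put
$$
e_{\gamma,j}:=a_\gamma+Nb_{\gamma,j}-\sum_{l=1}^Nb_{\gamma,l}.
$$
These vectors are bounded, and their average over $j$ is $a_\gamma$. So $\overline{\co}\,\{\pm e_i\mid i\in I\}$ contains $B_X$ and is the unit ball of an equivalent norm. Moreover, $\la b_i^*,e_i\ra\ge N-1-c$ and $|\la b_i^*,e_{i'}\ra|\le1+c$ for $i\ne i'$. Thus \eqref{alpha} holds for $e_i^*:=b_i^*/\la b_i^*,e_i\ra$ with $\nu:=(1+c)/(N-1-c)$, which is below $2\ve-1$ for large $N$.
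\end{proof}

Assertion (ii) covers all infinite-dimensional separable spaces, since they contain basic sequences. It also covers $\ell_\infty$, $L^\infty[0,1]$, and $C[0,1]^*$, which have density continuum and contain $\ell_1([0,1])$.

\begin{remark}\label{rescaling}
{\rm Let $X$ be non-Asplund and $Y=\{0\}$, and let $\gph S:=A\times\{0\}$ with $A$ from Lemma~\ref{below}. For the given $\ve\in(0,1/2)$, condition (3.1) of \cite{MWY} holds everywhere with $\Omega=X$, although $S$ is not Lipschitz-like around any boundary point of $A$. Thus the unscaled formula of \cite[Theorem~3.4]{MWY} fails in every norm of every non-Asplund space, in contrast to \eqref{bound}.}
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

For the $\ve$-regular normal cone, separably SCD spaces play the role that Asplund spaces play for Fr\'echet normals. They are exactly the spaces in which the extremal principle, the existence of support points, and the exact bound formula survive every renorming. For a given norm on a separable space, the formula is governed by the SCD property of the unit ball. For a given $\ve$, the dividing line is $1/2$.

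Two questions are not settled here. For arbitrary closed convex $\Omega$, we have proved \eqref{bound} when $X$ has the RNP, is Asplund, or has an LUR norm; we do not know whether it holds for all such $\Omega$ in every norm of every separably SCD space. Theorem~\ref{threshold} also leaves the endpoint $\ve=1/2$ undecided. All the criteria above are of neighborhood type, and we make no claim about pointbased coderivative calculus outside Asplund spaces.

\end{document}
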